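# Buffered Probability of Exceedance for Random Vectors: The Price of Quasi-Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mafusalov and Uryasev showed that the buffered probability of exceedance (bPOE) of a scalar loss is both quasi-convex and the smallest Schur-convex upper bound for the probability of exceedance. This paper measures how far that result extends to the event that an integrable random vector in $\mathbb R^d$, $d\ge2$, leaves a norm ball. The probability space is non-atomic, and all ratios are worst-case over random vectors. For the Euclidean ball, no quasi-convex upper bound is within a constant factor of bPOE. If the threshold may move by a relative margin $\delta\le1/2$, the best factor is of order $\delta^{-(d-1)/(d+1)}$, with constants independent of $d$. An explicit system of CVaR constraints achieves this order for every norm. For each fixed norm, the best factor is determined, up to $\delta^{o(1)}$ as $\delta\to0$, by polytope approximation of the unit ball. For the Euclidean ball in fixed dimension, $\exp(\Theta(\delta^{-(d-1)/2}))$ quasi-convex bounds are necessary and sufficient for their minimum to achieve a given constant factor $C\ge36$.

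**Keywords:** buffered probability of exceedance, conditional value-at-risk, chance constraint, convex order, quasi-convexity, polytope approximation

## 1. Introduction

Safety requirements often concern a vector, such as a position error, a stress tensor, or the active and reactive power on a line. A failure occurs when a norm of this vector exceeds a threshold. The failure probability is hard to optimize, so it is usually replaced by an upper bound with convex level sets. We ask how much is lost when one such bound must serve all random vectors.

For a scalar loss $\xi$, nothing is lost relative to bPOE. Paper [8] defines bPOE, $\bar p_x(\xi)$, as the probability of the upper tail whose average is $x$. It proves that bPOE is the smallest upper bound for $P(\xi>x)$ that is Schur-convex, that is, monotone in the convex order $\le_{cx}$. Since bPOE is also quasi-convex, it is the smallest closed quasi-convex law-invariant upper bound [8, Corollary 3.11]. That paper ends by asking for a counterpart for random vectors.

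Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with unit ball $K$. The general construction of [8, Appendix B] gives
$$p^K_x(X)=P(\|X\|>x),\qquad \bar p^K_x(X)=\sup_{Y\le_{cx}X}P(\|Y\|>x).$$
We call $\bar p^K_x$ the *vector bPOE*. It is the smallest Schur-convex upper bound for $p^K_x$. Throughout, $d\ge2$, $0<\delta\le1/2$, and $X$ ranges over integrable random vectors on a non-atomic probability space.

**Definition 1.** *The price of quasi-convexity with $k$ pieces, $\Lambda_k(\delta)$, is the infimum of the numbers $C$ for which there exist quasi-convex functions $f_1,\dots,f_k$ with*
$$p^K_{1+\delta}(X)\le\min_{j\le k}f_j(X)\le C\,\bar p^K_{1-\delta}(X)\quad\text{for all }X.$$

For the scalar event of [8], the analogous price is $1$ with one piece and no margin. We prove three results for vectors.

1. For the Euclidean norm,
$$\tfrac1{200}\,\delta^{-\frac{d-1}{d+1}}\le\Lambda_1(\delta)\le C_0\,\delta^{-\frac{d-1}{d+1}},\tag{1}$$
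where $C_0$ is an absolute constant. The upper bound holds for every norm.
2. For each fixed norm, $\Lambda_1(\delta)=n(\delta)\,\delta^{o(1)}$ as $\delta\to0$. Here $n(\delta)$ is the least $n$ such that a polytope with at most $n$ facets approximates $K$ within relative error $n\delta$.
3. For the Euclidean norm with $d$ and $C\ge36$ fixed, the least $k$ with $\Lambda_k(\delta)\le C$ satisfies $\log k=\Theta(\delta^{-(d-1)/2})$ as $\delta\to0$.

The lower bounds assume neither law invariance nor tractability. The upper bounds are achieved by continuous law-invariant functions. The rate in (1) is strictly better than that of two standard methods. Scalar bPOE of $\|X\|$ loses at least order $\delta^{-1}$. The equal-weight Bonferroni bound over a polytope loses at least order $\delta^{-(d-1)/2}$ for the Euclidean ball.

The closest work on vectors is paper [4], which identifies the extremal Schur-convex and Schur-concave bounds for a multivariate distribution function. Paper [10] obtains convex approximations of chance constraints from convex majorants of an indicator. Paper [2] improves the CVaR approximation of joint chance constraints by tuning scaling factors, which makes the problem non-convex. Papers [3, 6] compare particular approximations of Wasserstein and Gaussian quadratic chance constraints, respectively, and find that none dominates the others. Paper [12] studies bicriteria guarantees for chance-constrained covering problems. We do not know of an earlier sharp rate for $\Lambda_k(\delta)$. Our proofs borrow the covering theorem of [1] and a counting argument related to the midpoint argument of [7].

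Section 2 describes vector bPOE through convex majorants. Section 3 proves the lower bounds and the upper bounds for one piece. Section 4 gives the CVaR formulation and treats many pieces. Two auxiliary proofs are in the appendices.

## 2. Dual Formulas for Vector bPOE

This section relates vector bPOE to expectations of convex functions. It then extracts from such a function one inequality for each direction.

We use the following properties of scalar bPOE from [8, Propositions 2.1, 3.4, 3.9]. It is quasi-convex and Schur-convex, and
$$P(\xi>0)\le\bar p_0(\xi)\le E[t\xi+1]^+\quad(t\ge0),\qquad \bar p_0(0)=0.\tag{2}$$
For $0<\varepsilon<1$, the inequality $\bar p_0(\xi)\le\varepsilon$ is equivalent to $\mathrm{CVaR}_{1-\varepsilon}(\xi)\le0$.

Let $K^\circ$ be the dual unit ball, so that $\|z\|=\max_{a\in\partial K^\circ}a\cdot z$. Let $\mathcal F$ be the set of convex Lipschitz functions $\phi:\mathbb R^d\to[0,\infty)$ with $\phi(z)\ge1$ whenever $\|z\|\ge1$.

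**Proposition 2.1.** *For every $X$,*
$$\bar p^K_1(X)\le\inf_{\phi\in\mathcal F}E\phi(X)\le\bar p^K_{1-\delta}(X).$$

The left inequality holds because $P(\|Y\|>1)\le E\phi(Y)\le E\phi(X)$ for $Y\le_{cx}X$. The right inequality is a standard duality argument, given in Appendix A.

Let $\mathcal F_0$ consist of those $\phi\in\mathcal F$ for which $Z=\{\phi\le1/2\}$ is nonempty. Then $Z$ is a compact subset of $K$. Its *clearance* in the direction $a\in K^\circ$ is
$$D(a)=\min_{y\in Z}(1-a\cdot y)\in[0,2].$$

**Proposition 2.2.** *For $\phi\in\mathcal F_0$, $a\in K^\circ$ and $z\in\mathbb R^d$,*
$$a\cdot z-1\le(4\phi(z)-1)D(a).\tag{3}$$

*Proof.* If $z\in Z$, then $a\cdot z-1\le-D(a)$, and (3) follows. Otherwise, let $t=\phi(z)>1/2$ and let $y\in Z$ attain $D(a)$. By convexity, the value of $\phi$ at $(z+2ty)/(1+2t)$ is at most $2t/(1+2t)<1$. This point therefore lies in $K$, which gives
$$a\cdot z-1\le2tD(a)\le(4t-1)D(a).\qquad\square$$

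## 3. Tightness of Quasi-Convex Upper Bounds

Section 3.1 constructs vectors with small bPOE whose averages fail often. Section 3.2 constructs a matching upper bound. Section 3.3 adapts both constructions to a given norm.

### 3.1. Lower Bounds

For $0<h\le1$, let $M(h)$ be the largest number of unit vectors $b_i$ with $\|b_i+b_j\|\le2-2h$ for all $i\ne j$. The function $M$ is non-increasing.

In the construction, scenarios lie just inside the ball near the points $b_i$, and a few of them are moved outside by about $h$. Separation prevents the unmoved scenarios from contributing to bPOE. An average of about $h/\delta$ such vectors still fails in every scenario that was moved in any one of them.

**Proposition 3.1.** *Let $n,s$ be positive integers with $5n\delta\le1$ and $M(5n\delta)\ge8ns$, and let $0<\varepsilon\le1/(4n)$. If fewer than $2^s$ convex sets cover $\{X:\bar p^K_{1-\delta}(X)\le\varepsilon\}$, then one of them contains an $X$ with $p^K_{1+\delta}(X)>n\varepsilon/4$. Consequently, $\Lambda_k(\delta)\ge n/4$ for $k<2^s$.*

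*Proof.* Put $h=5n\delta$, $M=8ns$ and $q=\varepsilon/(2s)$. Choose $b_1,\dots,b_M$ as in the definition of $M(h)$. Since $Mq\le1$, there are disjoint events $\Omega_1,\dots,\Omega_M$ of probability $q$. For each $s$-element set $I\subseteq\{1,\dots,M\}$, define
$$Y_I=\begin{cases}(1+h)b_i&\text{on }\Omega_i,\ i\in I,\\(1-\delta)b_i&\text{on }\Omega_i,\ i\notin I,\\0&\text{elsewhere,}\end{cases}\qquad X_I=(1-\delta)Y_I.$$

*1. Each $X_I$ has small bPOE.* For $a\in\partial K^\circ$, at most one index $i$ satisfies $a\cdot b_i>1-h$. Put $\theta(a)=h$ if such an index exists and belongs to $I$, and put $\theta(a)=\delta$ otherwise. The function
$$\phi_I(z)=\sup_{a\in\partial K^\circ}\Big[1+\frac{a\cdot z-1}{\theta(a)}\Big]^+$$
belongs to $\mathcal F$. It vanishes at $0$ because $\theta\le1$.

Let $z=(1-\delta)b_j$ with $j\notin I$. Always $a\cdot z\le1-\delta$. If $\theta(a)=h$, then $a\cdot b_j\le1-h$, so $a\cdot z\le1-h$. Hence $\phi_I(z)=0$.

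Let $z=(1+h)b_i$ with $i\in I$. Always $a\cdot z\le1+h$. If $\theta(a)=\delta$, then $a\cdot z\le(1+h)(1-h)\le1$. Hence $\phi_I(z)\le2$.

By Proposition 2.1, $\bar p^K_{1-\delta}(X_I)=\bar p^K_1(Y_I)\le2sq=\varepsilon$.

*2. Averages fail on unions.* Let $X$ be the average of $X_{I_1},\dots,X_{I_n}$, with repetitions allowed. If $i\in I_1\cup\dots\cup I_n$, then on $\Omega_i$
$$\|X\|\ge(1-\delta)(1-\delta+h/n)=(1-\delta)(1+4\delta)>1+\delta,$$
since $\delta\le1/5$. Thus $p^K_{1+\delta}(X)\ge q\,|I_1\cup\dots\cup I_n|$.

*3. A safe convex set contains few of the $X_I$.* Consider a convex set on which $p^K_{1+\delta}\le n\varepsilon/4$. Let $\mathcal I$ be the family of those $I$ for which it contains $X_I$. By step 2, any $n$ or fewer members of $\mathcal I$ have a union of size at most $ns/2$.

Select members of $\mathcal I$ one at a time, each adding more than $s/2$ new elements, for as long as possible. This stops before $n$ members are selected. Their union $T$ has $|T|\le ns/2=M/16$, and every $I\in\mathcal I$ has $|I\cap T|\ge s/2$. A uniformly random $s$-element set has the latter property with probability at most
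$$\binom{s}{\lceil s/2\rceil}16^{-\lceil s/2\rceil}\le2^{-s}.$$
So at least $2^s$ such convex sets are needed to contain all the $X_I$. This proves the first claim.

For the second claim, apply the first to the sets $\{f_j\le C\varepsilon\}$ from Definition 1. □

A constant vector of norm $2$ shows that $\Lambda_k(\delta)\ge1$. We will combine this with Proposition 3.1 through the inequality $\max\{1,n/4\}\ge(n+1)/5$, which also covers $n=0$.

**Corollary 3.2.** *For the Euclidean norm and every $k\ge1$,*
$$\Lambda_k(\delta)\ge\tfrac1{200}\,\delta^{-\frac{d-1}{d+1}}\,(\log_22k)^{-\frac2{d+1}}.$$

*Proof.* Let $h\le1/8$ and $\rho=\sqrt{8h}$. The midpoint of two unit vectors at distance at least $\rho$ has norm at most $\sqrt{1-\rho^2/4}\le1-h$.

The part of the unit sphere within distance $\rho$ of a unit vector $b$ lies on the boundary of $K\cap(b+\rho K)$. Surface area is monotone under inclusion of convex bodies, so this part is at most a fraction $\rho^{d-1}$ of the sphere. A maximal $\rho$-separated set therefore gives $M(h)\ge(8h)^{-(d-1)/2}$.

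Put
$$s=\lfloor\log_2k\rfloor+1,\qquad Q=\delta^{-\frac{d-1}{d+1}}s^{-\frac2{d+1}},\qquad n=\lfloor Q/40\rfloor.$$
Then $5n\delta\le1/8$. If $n\ge1$, the inequality $(40n)^{(d+1)/2}\le\delta^{-(d-1)/2}/s$ gives
$$M(5n\delta)\ge(40n\delta)^{-(d-1)/2}\ge40ns,$$
so Proposition 3.1 applies. In all cases $\Lambda_k(\delta)\ge(n+1)/5\ge Q/200$. □

Each function $X\mapsto E\phi(X)$, $\phi\in\mathcal F$, is a continuous convex law-invariant upper bound for $p^K_1$. If one quasi-convex upper bound were within a factor $C$ of all of them, Proposition 2.1 would give $\Lambda_1(\delta)\le C$ for every $\delta$. Hence [8, Corollary 3.11] has no analogue for a Euclidean disc, even up to a constant factor.

### 3.2. Upper Bounds with a Shared Buffer

The bound below splits an excess into two parts. One part is absorbed by a random buffer $U$ shared by all directions. The other is controlled by $N$ scalar bPOE constraints. The next definition states what the split requires of the norm.

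**Definition 2.** *For $\sigma\ge0$, an $(N,\sigma)$-splitting is a map $\mu:\partial K^\circ\to[0,\infty)^N$ with the following property. For every $\phi\in\mathcal F_0$ there exist $D_1,\dots,D_N\ge0$ such that, for all $a\in\partial K^\circ$ and $z\in\mathbb R^d$,*
$$a\cdot z-1\le(12\phi(z)-1)\sum_{i=1}^N\mu_i(a)D_i+\sigma\phi(z).\tag{4}$$

Given a splitting, define
$$f(X)=\min\Big\{1,\ \inf_{U,\xi}\max\Big\{\frac{2EU}{\delta},\ 2N\max_i\bar p_0(\xi_i)\Big\}\Big\}.$$
The infimum is over integrable $U\ge0$ and $\xi_1,\dots,\xi_N$ such that, almost surely,
$$a\cdot X-1\le U+\sum_i\mu_i(a)\xi_i\quad\text{for all }a\in\partial K^\circ.\tag{5}$$

**Proposition 3.3.** *The function $f$ is quasi-convex, law-invariant and Lipschitz in $\mathcal L^1$, and*
$$p^K_{1+\delta}\le f\le\max\{2\sigma/\delta,\ 24N\}\ \bar p^K_{1-\delta}.$$

*Proof.* Constraint (5) is convex in $(X,U,\xi)$ and the objective is quasi-convex. So every set $\{f<t\}$ is convex.

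If $(U,\xi)$ is feasible for $X$, then $(U+\|X-X'\|,\xi)$ is feasible for $X'$. Hence $f$ is Lipschitz with constant $2/\delta$.

Constraint (5) is equivalent to countably many of its inequalities, corresponding to a dense subset of $\{(a,\mu(a))\}$. It is therefore preserved when $U$ and $\xi$ are replaced by their conditional expectations given $X$. By Schur-convexity of scalar bPOE, the objective does not increase. The infimum can thus be restricted to functions of $X$, and it depends only on the law of $X$.

Under (5), the event $\|X\|>1+\delta$ requires $U>\delta$ or $\xi_i>0$ for some $i$. Markov's inequality and (2) give
$$p^K_{1+\delta}(X)\le EU/\delta+N\max_i\bar p_0(\xi_i).$$
Hence $p^K_{1+\delta}\le f$.

Let $C=\max\{2\sigma/\delta,24N\}$. For $\phi\in\mathcal F_0$, take $U=\sigma\phi(X)$ and $\xi_i=D_i(12\phi(X)-1)$, which are feasible by (4). By (2), with $t=1/D_i$ when $D_i>0$, we have $\bar p_0(\xi_i)\le12E\phi(X)$. So $f(X)\le CE\phi(X)$. For $\phi\in\mathcal F\setminus\mathcal F_0$ the same inequality holds, because $f\le1$ and $\phi>1/2$. Proposition 2.1 completes the proof. □

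To construct a splitting, we group directions in which all points of $K$ have comparable slack. An *$h$-cover* is a cover of $\partial K^\circ$ by nonempty closed subsets $T_1,\dots,T_N$ such that
$$1+h-a\cdot y\le3(1+h-a'\cdot y)\qquad(a,a'\in T_i,\ y\in K).\tag{6}$$
For $h\ge1$, a single set suffices.

For $h<1$ we use the covering theorem of Arya, da Fonseca and Mount [1]. It states that an origin-symmetric convex body $B\subset\mathbb R^d$ can be covered by $2^{O(d)}h^{-(d-1)/2}$ convex bodies, each of which stays inside $(1+h)B$ when dilated by $2$ about its centroid. The bodies can be taken centrally symmetric (see also [9, Lemma 2.3]).

Apply this to $B=K^\circ$. For $y\in K$, the affine function $\ell(a)=1+h-a\cdot y$ is nonnegative on $(1+h)K^\circ$. If $a$ belongs to a covering body with center $c$, then $\ell(c)\pm2(\ell(a)-\ell(c))\ge0$. So $\ell(c)/2\le\ell(a)\le3\ell(c)/2$, which gives (6). Intersecting the bodies with $\partial K^\circ$, we obtain for every norm an $h$-cover with
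$$N\le(A/h)^{(d-1)/2}\qquad(0<h<1),\tag{7}$$
where $A\ge2$ is an absolute constant.

**Example 1.** For the Euclidean norm, (7) is elementary. For unit vectors $a,a'$ and $|y|\le1$,
$$1-a\cdot y=\tfrac12\big(|a-y|^2+1-|y|^2\big)\le2(1-a'\cdot y)+|a-a'|^2.$$
So spherical caps of chordal radius $\rho=\sqrt{h/2}$ satisfy (6). Center them at a maximal $\rho$-separated set. Comparing volumes in the shell of width $\rho$ around the sphere gives $N\le2d(3/\rho)^{d-1}\le(288/h)^{(d-1)/2}$.

**Corollary 3.4.** *For every norm, $\Lambda_1(\delta)\le C_0\,\delta^{-(d-1)/(d+1)}$, where $C_0=16A$.*

*Proof.* Take an $h$-cover. For $\phi\in\mathcal F_0$, put $D_i=\min_{T_i}D$. Minimizing (6) over $y\in Z$ and $a'\in T_i$ gives
$$D_i\le D(a)\le3D_i+2h\qquad(a\in T_i).\tag{8}$$
By (3),
$$a\cdot z-1\le(12\phi(z)-1)D_i+8h\phi(z)\qquad(a\in T_i).\tag{9}$$
Assign each $a$ to one set $T_i$ containing it, and let $\mu(a)$ be the $i$-th coordinate vector. This is an $(N,8h)$-splitting, so
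$$\Lambda_1(\delta)\le\max\{16h/\delta,\ 24N\}.$$
Choose $h=A\delta^{2/(d+1)}$. Then $h/\delta=A\delta^{-(d-1)/(d+1)}$. Also $N\le\delta^{-(d-1)/(d+1)}$, by (7) if $h<1$ and by taking $N=1$ otherwise. □

Corollaries 3.2 and 3.4 prove (1). The next example shows that the two standard methods do not reach this rate.

**Example 2.** Let $\|b\|=1$, $0<q\le\delta$ and $z_0=-(1-2\delta)b$. Let $X=2b$ with probability $q$, and $X=z_0$ otherwise. The gauge of $(1-\delta)K$ centered at $z_0$ is convex, nonnegative, zero at $z_0$, and greater than $1$ outside $(1-\delta)K$. Its value at $2b$ is $(3-2\delta)/(2-3\delta)\le4$. Hence
$$\bar p^K_{1-\delta}(X)\le4q,\qquad\text{whereas}\qquad\bar p_{1+\delta}(\|X\|)=\frac{q(1+2\delta)}{3\delta}.$$
So scalar bPOE of the norm loses a factor of at least $1/(12\delta)$.

Now take a polytope $\{z:a_i\cdot z\le1,\ i\le m\}\subseteq(1+\delta)K$. The Bonferroni bound $m\max_i\bar p_1(a_i\cdot X)$ is at least $mq$, so it loses a factor of at least $m/4$. Constant vectors show that its factor is finite only if the polytope contains $(1-\delta)K$. In the Euclidean case, each facet then cuts a cap of angular radius $O(\sqrt\delta)$ from the outer sphere. These caps cover that sphere, so $m\ge c_d\,\delta^{-(d-1)/2}$ for some $c_d>0$.

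### 3.3. Dependence on the Norm

Let $m(h)$ be the least number of facets of a polytope between $K/(1+h)$ and $K$. Equivalently, it is the least $m$ for which there exist $a_1,\dots,a_m$ with
$$K^\circ\subseteq\operatorname{conv}\{a_1,\dots,a_m\}\subseteq(1+h)K^\circ.\tag{10}$$
The function $m$ is non-increasing and at least $d+1$. Let $n(\delta)$ be the least positive integer $n$ with $m(n\delta)\le n$.

**Proposition 3.5.** *For every norm and $0<\delta\le1/m(1/2)$,*
$$\tfrac1{50}\,e^{-6\sqrt{d\ln(18/\delta)}}\le\frac{\Lambda_1(\delta)}{n(\delta)}\le\max\{16(d+1),\ 24\log_2(8/\delta)\}.$$

*Proof.* Write $n=n(\delta)$, so $n\ge3$. The integer $\lfloor1/\delta\rfloor$ satisfies the defining inequality, so $n\delta\le1$.

*Upper bound.* Put $h=n\delta$ and take $m\le n$ vectors as in (10). For each $a\in\partial K^\circ$, fix a convex combination $a=\sum\lambda_ia_i$ with at most $d+1$ positive coefficients. The sums below run over those coefficients. Let $t_i$ be the least number of the form $2^jh$, $j\ge0$, with $\lambda_it_i\ge h$. Then $\lambda_it_i<2h$. These choices do not depend on $\phi$.

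For $\phi\in\mathcal F_0$, put
$$G_i=(1+h)D\Big(\frac{a_i}{1+h}\Big)\in[0,4],\qquad G=\sum\lambda_iG_i,\qquad\Delta=\sum\lambda_i[G_i-t_i]^+.$$
The bounds on $\lambda_it_i$ give
$$G-2(d+1)h\le\Delta\le[G-h]^+.$$

If $z\in Z$, then $1-a\cdot z\ge0$ and $1+h-a\cdot z\ge G$. So $a\cdot z-1\le-\Delta$.

If $z\notin Z$, then $4\phi(z)-1>0$. Averaging (3) over the vectors $a_i/(1+h)$ gives
$$a\cdot z-1\le h+(4\phi(z)-1)G\le(4\phi(z)-1)\Delta+8(d+1)h\phi(z).$$

In both cases, $a\cdot z-1\le(12\phi(z)-1)\Delta+8(d+1)h\phi(z)$.

Index a splitting by the pairs $(i,t)$ with $t=2^jh<4$. There are at most $n\log_2(8/h)$ such pairs. Put $D_{i,t}=[G_i-t]^+$. Put $\mu_{i,t}(a)=\lambda_i$ if $\lambda_i>0$ and $t=t_i$, and $\mu_{i,t}(a)=0$ otherwise. Then $\Delta=\sum\mu_{i,t}(a)D_{i,t}$, so (4) holds with $\sigma=8(d+1)h$. Proposition 3.3 gives the upper bound.

*Lower bound.* Put $h=(n-1)\delta\in[\delta,1]$. By minimality of $n$, we have $m(h)\ge n$. Let $L=\exp(6\sqrt{d\ln(18/\delta)})$. Proposition B.1 gives $M(h/L)\ge n/L$.

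Put $n'=\lfloor n/(10L)\rfloor$. If $n'\ge1$, then $5n'\delta\le h/L$, so $M(5n'\delta)\ge8n'$ and Proposition 3.1 applies with $s=1$. In all cases $\Lambda_1(\delta)\ge(n'+1)/5\ge n/(50L)$. □

**Corollary 3.6.** *If a fixed norm has $m(h)=h^{-\alpha+o(1)}$ as $h\to0$, then $\Lambda_1(\delta)=\delta^{-\alpha/(1+\alpha)+o(1)}$ as $\delta\to0$.*

*Proof.* The condition $m(n\delta)\le n$ is monotone in $n$. Take $n=\lceil\delta^{-\gamma}\rceil$ with $0<\gamma<1$. For small $\delta$, the condition holds if $\alpha(1-\gamma)<\gamma$ and fails if $\alpha(1-\gamma)>\gamma$. So $n(\delta)=\delta^{-\alpha/(1+\alpha)+o(1)}$, and Proposition 3.5 applies. □

## 4. Optimization Problems with Vector bPOE

This section writes the bound of Corollary 3.4 as a convex program. It then determines how many convex programs are needed for a constant factor. For an $h$-cover, let $g_i(z)=\max_{a\in T_i}a\cdot z$. These functions are convex, and $\|z\|=\max_ig_i(z)$.

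### 4.1. One Convex Program

**Corollary 4.1.** *Take the cover used in Corollary 3.4, and let $0<\varepsilon<1$. The constraints*
$$U\ge0,\qquad EU\le\varepsilon\delta/2,\qquad\mathrm{CVaR}_{1-\varepsilon/(2N)}\big(g_i(X)-U\big)\le1\quad(i\le N)\tag{11}$$
*are convex in $(X,U)$ and imply $p^K_{1+\delta}(X)\le\varepsilon$. They hold for some $U$ whenever $\bar p^K_{1-\delta}(X)<\varepsilon\,\delta^{(d-1)/(d+1)}/C_0$.*

*Proof.* Convexity follows because CVaR is convex and monotone. The probability bound follows from Markov's inequality and the union bound, as in Proposition 3.3.

For the last claim, Proposition 2.1 provides $\phi\in\mathcal F$ with $\max\{16h/\delta,24N\}\,E\phi(X)<\varepsilon$. This forces $\phi\in\mathcal F_0$. Take $U=8h\phi(X)$, so that $EU\le\varepsilon\delta/2$. By (9),
$$g_i(X)-U-1\le D_i(12\phi(X)-1).$$
By (2), the right side has scalar bPOE at most $\varepsilon/(2N)$ at threshold $0$. This gives the CVaR constraints. □

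If $X$ is affine in a decision vector and there are finitely many scenarios, (11) is a finite-dimensional convex system. The buffer $U$ adds one variable per scenario.

### 4.2. Several Convex Programs

A minimum of $k$ quasi-convex bounds can be optimized by treating each bound separately. The next proposition reaches a constant factor by listing all possible clearances up to rounding.

**Proposition 4.2.** *For every norm there is a $k$ with $\log_2k\le3(A/\delta)^{(d-1)/2}$ and $\Lambda_k(\delta)\le36$. For the Euclidean norm, $\Lambda_k(\delta)\le C$ requires*
$$\log_22k\ge(200C)^{-(d+1)/2}\,\delta^{-(d-1)/2}.$$

*Proof.* The second claim is a rearrangement of Corollary 3.2.

For the first, take a $\delta$-cover satisfying (7). For $\phi\in\mathcal F_0$, let $D_i=\min_{T_i}D$, and let $e_i\ge0$ be the integer with $3^{e_i}\delta\le D_i+\delta<3^{e_i+1}\delta$. Define
$$\psi_e(z)=\max_i\Big[1+\frac{g_i(z)-1-\delta}{3^{e_i}\delta}\Big]^+,\qquad f_e(X)=\min\{1,E\psi_e(X)\}.$$
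The function $\psi_e$ is convex and exceeds $1$ when $\|z\|>1+\delta$. So $f_e$ is a quasi-convex upper bound for $p^K_{1+\delta}$.

By (8), $(3^{e_i}-1)\delta\le D(a)\le9\cdot3^{e_i}\delta$ on $T_i$. Substituting into (3) gives $\psi_e\le36\phi$. For $\phi\in\mathcal F\setminus\mathcal F_0$, every $f_e$ is at most $1\le36E\phi(X)$. By Proposition 2.1, $\min_ef_e\le36\,\bar p^K_{1-\delta}$.

It remains to count the vectors $e$ that occur. If $T_i$ and $T_j$ meet, (8) shows that $D_i+\delta$ and $D_j+\delta$ differ by a factor of at most $3$. Hence $|e_i-e_j|\le1$. The intersection graph of the closed sets $T_i$ is connected, because $\partial K^\circ$ is connected. There are at most $2+\log_3(1/\delta)$ choices for $e_1$, and three choices along each edge of a spanning tree. Therefore
$$k\le\big(2+\log_3(1/\delta)\big)\,3^{N-1},$$
and (7) gives the claim. □

A mixed-binary convex formulation with $r$ binary variables describes a union of at most $2^r$ convex sets. Proposition 3.1 therefore applies to such formulations at any single sufficiently small risk level. For the Euclidean ball in fixed dimension, a constant factor needs $\Omega(\delta^{-(d-1)/2})$ binary variables, however many continuous variables are used.

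## 5. Conclusions

The agreement between the best Schur-convex and the best quasi-convex bound, proved in [8] for scalar losses, fails by an unbounded factor for Euclidean balls in every dimension $d\ge2$. With a threshold margin $\delta$, the loss is of order $\delta^{-(d-1)/(d+1)}$, and no norm is worse by more than an absolute constant. The exponent comes from balancing the cost $h/\delta$ of a shared buffer against the number $h^{-(d-1)/2}$ of separately controlled groups of directions.

Two questions are left open. Corollary 3.2 is matched here for one piece and, in fixed dimension, for a constant factor, but not throughout the range of $k$ in between. It is also open whether the $\delta^{o(1)}$ gap in Proposition 3.5 can be replaced by a constant depending only on $d$.

## Appendix A. Duality for the Convex Order

We prove the right inequality of Proposition 2.1 by the classical Hahn–Banach method for the convex order; compare [11].

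Let $\mathcal V$ be the vector lattice of continuous functions on $\mathbb R^d$ with at most linear growth. For $\psi\in\mathcal V$, put
$$\pi(\psi)=\inf\{E\phi(X):\phi\text{ convex and Lipschitz},\ \phi\ge\psi\}.$$
This functional is sublinear. It is finite, since $\psi$ has a majorant $c(1+\|z\|)$ and Jensen's inequality gives $\pi(\psi)\ge\psi(EX)$.

Let $g(z)=\min\{1,[\|z\|-1+\delta]^+/\delta\}$. By the Hahn–Banach theorem, there is a linear functional $J\le\pi$ with $J(g)=\pi(g)$. Since $\pi(\psi)\le0$ for $\psi\le0$, the functional $J$ is positive. Since $\pi(\pm1)=\pm1$, we have $J(1)=1$.

Suppose that $\psi_j\downarrow0$ pointwise and $\psi_1\le c(1+\|z\|)$. For $R\ge1$,
$$\psi_j(z)\le\max_{2RK}\psi_j+3c\,[\|z\|-R]^+.$$
Dini's theorem gives $\limsup_jJ(\psi_j)\le3cE[\|X\|-R]^+$, which tends to $0$ as $R\to\infty$. By the Daniell–Stone theorem, $J$ is integration against a Borel probability measure.

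The space is non-atomic, so some random vector $Y$ has this law. Then $E\phi(Y)\le E\phi(X)$ for convex Lipschitz $\phi$, and for all finite convex $\phi$ by monotone approximation. Thus $Y\le_{cx}X$. Every convex Lipschitz majorant of $g$ belongs to $\mathcal F$, so
$$\inf_{\phi\in\mathcal F}E\phi(X)\le\pi(g)=Eg(Y)\le P(\|Y\|>1-\delta)\le\bar p^K_{1-\delta}(X).\qquad\square$$

## Appendix B. Separated Sets and Polytope Approximation

**Proposition B.1.** *For every norm, $0<h\le1$ and $L\ge\exp(6\sqrt{d\ln(18/h)})$, we have $M(h/L)\ge m(h)/L$.*

*Proof.* Put $\eta=h/6$, $H=(3/\eta)^d$ and $R=\lfloor\sqrt{\ln H}\rfloor+1$. Then $3\le R\le2\sqrt{\ln H}$ and $R^2>\ln H$.

*1. A measure with small caps.* Choose $\eta$-nets $\mathcal A\subset\partial K^\circ$ and $\mathcal B\subset\partial K$ in the respective norms, each of size at most $H$. Say that $a$ *covers* $b$ if $a\cdot b\ge1-2\eta$. Every $b\in\mathcal B$ is covered by some $a\in\mathcal A$.

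If $\mathcal A'\subseteq\mathcal A$ covers $\mathcal B$, then $\max_{a\in\mathcal A'}a\cdot z\ge(1-3\eta)\|z\|$ for all $z$. Since $(1-3\eta)^{-1}\le1+h$, it follows that $|\mathcal A'|\ge m(h)$.

Let $\tau$ be the value of the linear relaxation of this set cover problem. By [5], some cover has size at most $(1+\ln|\mathcal B|)\tau$. Hence $m(h)\le2R^2\tau$. By linear programming duality, there is a probability measure on $\mathcal B$ under which each $a\in\mathcal A$ covers mass at most $1/\tau$.

*2. A sample with few points in each cap.* Draw $\ell=\lfloor\tau e^{-R}\rfloor$ independent points $b_1,\dots,b_\ell$ from this measure. A given $a\in\mathcal A$ covers $R$ or more of them with probability at most $(\ell/\tau)^R\le e^{-R^2}<1/H$. Fix a sample for which this happens for no $a\in\mathcal A$. Then every $a\in\partial K^\circ$ satisfies $a\cdot b_j\ge1-\eta$ for fewer than $R$ indices $j$.

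*3. Pairwise separated points.* For a nonempty set $F$ of at most $R$ indices, put
$$u_F=\sum_{j\in F}b_j,\qquad w(F)=|F|-\|u_F\|=\min_{a\in\partial K^\circ}\sum_{j\in F}(1-a\cdot b_j).$$
Call $F$ *flat* if $w(F)\le4^{|F|-R}\eta$. Singletons are flat, and by step 2 no set of size $R$ is flat. The inclusion-maximal flat sets cover all indices. So at least $\ell/R^2$ of them have a common size $r<R$. Put $t=4^{r-R}\eta$.

Let $F\ne F'$ be two of these sets, and take $j\in F'\setminus F$. All summands $1-a\cdot b_i$ are nonnegative, and $F$ is maximal. Therefore
$$2r-\|u_F+u_{F'}\|\ge w(F\cup\{j\})>4t.$$
The unit vectors $v_F=u_F/\|u_F\|$ satisfy $\|rv_F-u_F\|\le t$. Hence $\|v_F+v_{F'}\|\le2-2t/r$, and
$$M\Big(\frac{h}{6R\,4^R}\Big)\ge\max\Big\{1,\frac{\ell}{R^2}\Big\}\ge\frac{\tau e^{-R}}{2R^2}\ge\frac{m(h)}{4R^4e^R}.$$
For $R\ge3$, both $6R\,4^R$ and $4R^4e^R$ are at most $e^{3R}\le L$. □

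## References

[1] S. Arya, G. D. da Fonseca, and D. M. Mount, *Economical convex coverings and applications*, SIAM Journal on Computing, 53 (2024). Preliminary version in SODA 2023.

[2] W. Chen, M. Sim, J. Sun, and C.-P. Teo, *From CVaR to uncertainty set: implications in joint chance-constrained optimization*, Operations Research, 58 (2010).

[3] Z. Chen, D. Kuhn, and W. Wiesemann, *On approximations of data-driven chance constrained programs over Wasserstein balls*, arXiv:2206.00231.

[4] B. Grechuk, M. Zabarankin, A. Mafusalov, and S. Uryasev, *Buffered and reduced multidimensional distribution functions and their application in optimization*, Optimization Letters, 18 (2024).

[5] L. Lovász, *On the ratio of optimal integral and fractional covers*, Discrete Mathematics, 13 (1975).

[6] M. Lubin, D. Bienstock, and J. P. Vielma, *Two-sided linear chance constraints and extensions*, arXiv:1507.01995.

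[7] M. Lubin, J. P. Vielma, and I. Zadik, *Mixed-integer convex representability*, Mathematics of Operations Research, 47 (2022).

[8] A. Mafusalov and S. Uryasev, *Buffered probability of exceedance: mathematical properties and optimization*, Research Report 2014-1, ISE Dept., University of Florida, draft of September 2017.

[9] M. Naszódi and M. Venzin, *Covering convex bodies and the closest vector problem*, arXiv:1908.08384.

[10] A. Nemirovski and A. Shapiro, *Convex approximations of chance constrained programs*, SIAM Journal on Optimization, 17 (2006).

[11] V. Strassen, *The existence of probability measures with given marginals*, Annals of Mathematical Statistics, 36 (1965).

[12] W. Xie and S. Ahmed, *Bicriteria approximation of chance-constrained covering problems*, Operations Research, 68 (2020).
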